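# Worst-case broadcast complexity of event-triggered distributed nonconvex optimization in high dimension

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We determine how many broadcasts event-triggering can save, in the worst case, when $n$ agents seek an $\epsilon$-stationary point of the average of smooth nonconvex costs. Let the $p$-th power mean of the local gradient changes be at most $L$ times the change of the decision variable, let $\Delta_0$ bound the initial gap, and let $T=L\Delta_0/\epsilon^2\ge C_p\sqrt n$. On a complete network, the optimal number of broadcasts is of order $n^{\max\{1,1/p-1\}}T$ for deterministic triggers and $n^{\max\{1/2,1/p-1\}}T$ for randomized ones, up to a factor $\log^2n$ at one value of $p$ each. Without local triggers, $1/p-1$ is replaced by $1/p$. In particular, under the usual Lipschitz-gradient assumption no deterministic trigger beats gradient descent by more than a constant factor. The savings are attained by progress-based thresholds acting on several time scales. The lower bounds hold on every graph, for messages of unlimited size, and for protocols that signal through silence. They require a dimension polynomial in $n$ and $T$ and logarithmic in the running time.**

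## I. Introduction

When many computing nodes minimize a common objective, transmitting is often more expensive than computing. Event-triggered scheduling addresses this by letting each node inspect its own data and speak only when it has enough to report. Its purpose is to reduce the number of broadcasts, so it is natural to ask how large a reduction can be guaranteed.

Existing schedulers are mainly of two kinds. The first compares the local innovation with a prescribed function of time [2]–[4]; a randomized trigger for convex problems is given in [5]. The second compares it with the recent change of the decision variable. This is the approach of lazy gradient aggregation [6], [7] and of Liu and Shi [1], who combined such a progress-based threshold with gradient tracking. They proved convergence for nonconvex costs and reported savings numerically, without bounding the number of broadcasts. Savings are proved in [6] when the smoothness constants of the agents differ widely.

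The available lower bounds do not settle what a trigger can achieve. Those in [8], [9] count communication rounds. Those for finite sums count queries to agents chosen by a central algorithm. With $T$ as in the abstract, order $nT$ queries are needed deterministically [10]. With randomization, the optimal order is $n+\sqrt nT$ under mean-square smoothness [11], [12] and, by a recent result, under individual smoothness [13]. An event-triggered protocol is stronger than these models in two ways. An agent that holds useful information can volunteer it, and its silence tells the others something at no cost.

In this work, we take both effects into account. Table I gives the optimal number of broadcasts on a complete network. A *polled* protocol selects its speakers from public information; every time-triggered schedule is of this type. A smaller $p$ allows the gradient change to be concentrated on fewer agents, whose identities may vary with the iterate.

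**Table I.** Optimal worst-case number of broadcasts, for $T\ge C_p\sqrt n$ and large dimension (Theorem 5).

| | polled | event-triggered |
|---|---|---|
| deterministic | $n^{\max\{1,\,1/p\}}\,T$ | $n^{\max\{1,\,1/p-1\}}\,T$ |
| randomized | $n^{\max\{1/2,\,1/p\}}\,T$ | $n^{\max\{1/2,\,1/p-1\}}\,T$ |

The entries are tight up to constants depending on $p$. The exceptions are a gap of $\log^2 n$ in the right column at $p=1/2$ (deterministic) and at $p=2/3$ (randomized).

Thus triggering improves the order in $n$ exactly when $p<1$ for deterministic protocols, and exactly when $p<2$ for randomized ones. The gain can reach a factor $n$. The assumption in [1] is $p=\infty$, so there no choice of deterministic threshold, predictor or local solver gives a worst-case gain in order. To our knowledge, the right column is new. The left column extends the query bounds above to arbitrary messages and to all $p$. A similar gap between $n$ and $\sqrt n$ is known for tracking a distributed count [14].

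Section II describes the model. Section III develops the algorithm, and Section IV analyzes it. Section V proves the lower bounds, and Section VI concludes.

## II. Problem Statement and Preliminaries

### A. Basic Set-up

A group of $n\ge4$ agents considers
$$
\min_{x\in\mathbb R^d}\Big\{f(x)=\frac1n\sum_{i=1}^nf_i(x)\Big\},\tag{1}
$$
where only agent $i$ can evaluate $f_i$. The goal is a point with $\|\nabla f(x)\|\le\epsilon$. Fix $p\in(0,\infty]$.

*Assumption 1:* Each $f_i$ is differentiable, and
$$
\Big(\frac1n\sum_{i=1}^n\|\nabla f_i(x)-\nabla f_i(y)\|^p\Big)^{1/p}\le L\|x-y\|,\quad\forall x,y,
$$
where the left side is the maximum over $i$ if $p=\infty$.

*Assumption 2:* $f(0)-\inf f\le\Delta_0$.

Assumption 1 becomes weaker as $p$ decreases. The case $p=2$ is mean-square smoothness. If $f_i$ is $L_i$-smooth, one may take for $L$ the $p$-th power mean of the $L_i$. Much smaller values are possible for localized costs: if all $f_i$ are $L'$-smooth and at most $s$ of them have a nonzero gradient at each point, then $L=L'(2s/n)^{1/p}$ is valid.

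In all cases, $\nabla f$ is Lipschitz with constant
$$
\Lambda=n^{\max\{0,\,1/p-1\}}L .
$$
We write $T=L\Delta_0/\epsilon^2$. The letters $c,C$ denote positive absolute constants, and $c_p,C_p$ denote positive constants depending only on $p$.

### B. Protocols

A protocol runs for $R\ge2$ slots, which belong to the agents in cyclic order. In its slot, agent $i$ may query $f_i$ and $\nabla f_i$ at one point. It then either stays silent or broadcasts an arbitrary message to everyone.

The *transcript* records all messages and silences. The *view* of an agent consists of the transcript, its own queries and answers, and a shared random seed. Each action is an arbitrary measurable function of the view. The output is a function of the transcript and the seed; announcing a privately held output costs one more broadcast.

We call such a protocol *event-triggered*. It is *polled* if the decision to speak depends only on the transcript and the seed, and *deterministic* if there is no seed. It *solves* (1) if, on every instance satisfying Assumptions 1 and 2, its output is $\epsilon$-stationary with probability at least $2/3$. Its *cost* is the worst-case expected number of broadcasts.

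Synchronous rounds, multiple local steps and communication over any graph can all be simulated without extra broadcasts. Lower bounds in this model therefore hold on every graph. They will assume
$$
d\ge(nT)^{C_p}\log R.\tag{2}
$$
Some condition of this kind is necessary. If $R$ may be exponential in $d$, each agent can tabulate its gradient on a fine net and broadcast the table once.

## III. Algorithm Development

In Sections III and IV we take $p\le1$, and $p<1$ for the deterministic version. For $p>1$, the randomized version is run with $p=1$.

### A. Event-triggered Communication

As in [1], an agent compares its innovation with the progress of the decision variable. We measure both over windows of different lengths, and use a more sensitive test on longer windows.

Fix an integer $J\ge1$. If $t$ is not a multiple of $2^J$, its *level* is the largest $j$ such that $2^j$ divides $t$, and its *anchor* is $a(t)=t-2^j$. Define
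$$
D_i^{(t)}=\nabla f_i(x^{(t)})-\nabla f_i(x^{(a(t))}),\qquad \tau^{(t)}=\eta_j\|x^{(t)}-x^{(a(t))}\| .
$$
Agent $i$ broadcasts if and only if
$$
\|D_i^{(t)}\|>\omega_i^{(t)}\tau^{(t)}.\tag{3}
$$
In the deterministic version, $\omega_i^{(t)}=1$. In the randomized version, the $\omega_i^{(t)}$ are independent and uniform on $(0,1)$. The message is
$$
m_i^{(t)}=\max\big\{1,\ \tau^{(t)}/\|D_i^{(t)}\|\big\}\,D_i^{(t)},\tag{4}
$$
and we set $m_i^{(t)}=0$ for a silent agent.

Nested anchors come from variance reduction [15]. The randomized form of (3)–(4) is threshold sampling [16], which is closely related to the client selection rule of [17].

### B. Optimization Algorithm

Let $\beta=1/p-1$ in the deterministic version and $\beta=1/p-1/2$ in the randomized one. Set
$$
\begin{gathered}
J=\lceil\beta\log_2n\rceil,\qquad S=\sum_{j<J}2^{j(1-\beta)/(1+\beta)},\qquad \alpha=\frac1{2\Lambda},\\
k_j=S^{1/\beta}\,2^{2j/(1+\beta)},\qquad \eta_j=L\,(n/k_j)^{1/p}.
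\end{gathered}
$$
These values satisfy
$$
\sum_{j<J}2^jk_j^{-\beta}=1,\qquad \sum_{j<J}2^{-j}k_j=S^{1+1/\beta}.\tag{5}
$$

---
**Algorithm 1** Gradient descent with multiscale progress-based thresholds

**Initialize:** $x^{(0)}=0$

**for** $t=0,1,\dots$, each agent $i$ **do**

 **if** $2^J$ divides $t$ **then**

  broadcast $\nabla f_i(x^{(t)})$ and set $g^{(t)}=\nabla f(x^{(t)})$

 **else**

  broadcast (4) if (3) holds

  set $g^{(t)}=g^{(a(t))}+\frac1n\sum_{l=1}^n m_l^{(t)}$

 **end if**

 set $x^{(t+1)}=x^{(t)}-\alpha g^{(t)}$

**end for**

---

Each agent evaluates one gradient per iteration and stores $O(J)$ vectors. The parameters do not involve $\epsilon$ or $\Delta_0$.

## IV. Rate Analysis

### A. Analysis Set-up

Denote
$$
\Delta x^{(t)}=x^{(t+1)}-x^{(t)},\quad e^{(t)}=g^{(t)}-\nabla f(x^{(t)}),\quad \xi^{(t)}=\frac1n\sum_i\big(m_i^{(t)}-D_i^{(t)}\big).
$$

*Lemma 1:* Suppose Assumption 1 holds, and let $t$ have level $j<J$. Conditionally on the past, the expected number of broadcasts at time $t$ is at most $k_j$, and
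$$
\mathbb E\|\xi^{(t)}\|^2\le\Lambda^2k_j^{-2\beta}\|x^{(t)}-x^{(a(t))}\|^2 .
$$

*Proof:* We drop the index $t$. If $\tau=0$, all $D_i$ vanish and nobody broadcasts. Otherwise let $\pi_i=\min\{1,\|D_i\|/\tau\}$. Since $p\le1$,
$$
\sum_i\pi_i\le\sum_i(\|D_i\|/\tau)^p\le nL^p/\eta_j^p=k_j .
$$
In both versions agent $i$ broadcasts with probability at most $\pi_i$, which gives the first claim.

In the deterministic version only silent agents contribute to $\xi$, so $\|\xi\|\le\tau k_j/n$. In the randomized version the $m_i$ are independent, with mean $D_i$ and variance at most $\tau^2\pi_i$. Hence $\mathbb E\|\xi\|^2\le\tau^2k_j/n^2$. Substituting $\tau/n=\Lambda k_j^{-1/p}\|x^{(t)}-x^{(a(t))}\|$ completes the proof. ■

### B. Rate and Number of Broadcasts

*Theorem 1:* Suppose Assumptions 1 and 2 hold with $p\le 1$, and with $p<1$ in the deterministic version. For every $K$, Algorithm 1 satisfies
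$$
\sum_{t<K}\mathbb E\|\nabla f(x^{(t)})\|^2\le4\Lambda\Delta_0 .
$$
Its first $K$ iterations use at most $n+C_pBK$ broadcasts in expectation, where $B=n^{\max\{0,1-\beta\}}$ if $\beta\ne1$ and $B=\log^2n$ if $\beta=1$. With $K=\lceil36\Lambda\Delta_0/\epsilon^2\rceil$ and the output specified in the proof, it solves (1).

*Proof:* We have $e^{(t)}=0$ at multiples of $2^J$, and $e^{(t)}=e^{(a(t))}+\xi^{(t)}$ otherwise. Thus $e^{(t)}$ is the sum of $\xi^{(s)}$ along the chain $s=t,a(t),a(a(t)),\dots$, which contains at most one time of each level.

A time $s$ of level $j$ belongs to the chain of $t$ only if $s\le t<s+2^j$. Moreover,
$$
\|x^{(s)}-x^{(a(s))}\|^2\le2^j\sum_{l=a(s)}^{s-1}\|\Delta x^{(l)}\|^2,
$$
and these summation windows are disjoint for distinct $s$ of the same level.

Put $X=\sum_{t<K}\mathbb E\|\Delta x^{(t)}\|^2$. Minkowski's inequality over the levels, Lemma 1 and (5) give
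$$
\Big(\sum_{t<K}\mathbb E\|e^{(t)}\|^2\Big)^{1/2}\le\sum_{j<J}\Lambda k_j^{-\beta}2^j\sqrt X=\Lambda\sqrt X.\tag{6}
$$
Since $f$ is $\Lambda$-smooth,
$$
f(x^{(t+1)})\le f(x^{(t)})-\frac\alpha2\|\nabla f(x^{(t)})\|^2-\Big(\frac1{2\alpha}-\frac\Lambda2\Big)\|\Delta x^{(t)}\|^2+\frac\alpha2\|e^{(t)}\|^2 .
$$
Summing and using (6), we obtain
$$
\frac1{4\Lambda}\sum_{t<K}\mathbb E\|\nabla f(x^{(t)})\|^2+\frac\Lambda4X\le\Delta_0,\tag{7}
$$
which proves the rate.

At most $K2^{-j}$ times have level $j$. By Lemma 1 and (5), the expected number of broadcasts is at most
$$
n+K\big(n^{1-\beta}+S^{1+1/\beta}\big).
$$
The sum $S$ is at most $C_pn^{\beta(1-\beta)/(1+\beta)}$ for $\beta<1$, equals $J$ for $\beta=1$, and is at most $C_p$ for $\beta>1$. This gives the stated count.

The randomized version outputs a uniformly chosen iterate, and Markov's inequality applies. For the deterministic version, define
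$$
b^{(t)}=\|g^{(t)}\|+\Lambda\sum_sk_{j(s)}^{-\beta}\|x^{(s)}-x^{(a(s))}\|,
$$
where $s$ runs over the chain of $t$ and $j(s)$ is its level. This quantity is public, and it bounds $\|\nabla f(x^{(t)})\|$ by Lemma 1. The derivation of (6), the identity $\|g^{(t)}\|=2\Lambda\|\Delta x^{(t)}\|$ and (7) yield
$$
\sum_{t<K}(b^{(t)})^2\le9\Lambda^2X\le36\Lambda\Delta_0 .
$$
The deterministic version outputs the iterate with the smallest $b^{(t)}$, which is therefore $\epsilon$-stationary. ■

## V. Lower Bounds

### A. Analysis Set-up

Our instances are built from chains of the type introduced in [18]. Fix smooth nondecreasing functions $\psi$ and $\phi$ such that

- $\psi=0$ on $(-\infty,1/2]$ and $\psi=1$ on $[1,\infty)$;
- $\phi(s)=s$ on $[-1,1]$, $|\phi|\le2$, and $\phi'$ has compact support.

A link of a chain is the function
$$
h(a,b)=-\psi(a)\,(2+\phi(b)).
$$
It is nonincreasing in both arguments and vanishes for $a\le1/2$. Also, $\partial_bh=-1$ when $a\ge1$ and $|b|\le1$.

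Let $H\ge1$ be an integer and $G=C_1n^2H$, where the absolute constant $C_1$ is large enough for the three constructions below. A *template* consists of smooth functions $F_1,\dots,F_n$ of a vector $y$, and weights $w_i\ge0$ with mean one. The coordinates of $y$ are indexed by at most $G$ *labels*. We require $|F_i|\le G$ and $\|\nabla F_i\|\le G$, and that $F=\frac1n\sum_iF_i$ be nonincreasing in each coordinate. Unless stated otherwise, $w_i=1$.

A label $j$ is *active* at $y$ if either $y_j\le-1$, or $y_j\le1$ and $\partial_jF(y)\le-1$.

Let $r=C_2G$ and $\chi(x)=1-\psi(\|x\|/(2r))$. Given unit vectors $z_j$, one for each label, collected as the columns of $Z$, define
$$
f_i(x)=\chi(x)F_i(Z^Tx)+\frac{w_i}4\|x\|^2.\tag{8}
$$
A point $x$ *touches* a vector $z$ if $\|x\|\le2r$ and $|\langle x,z\rangle|\ge1/4$.

*Lemma 2:* Let $C_2$ be a large absolute constant and $d\ge Cn^9H^5\log R$. There is a set of
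$$
N=\lceil10^5Gr^2(2R+2)^{nH+1}\rceil
$$
unit vectors in $\mathbb R^d$, called *codewords*, such that every point touches at most $100r^2$ of them. Moreover, for every template and all distinct codewords $z_j$:

i) $\|\nabla^2f_i\|\le2\sup\|\nabla^2F_i\|+w_i+C$ and $f(0)-\inf f\le2\sup|F|$;

ii) for $1\le m\le G$, we have $\|\nabla f(x)\|\ge\sqrt m/4$ whenever $\|x\|>r$ or at least $m$ labels are active at $Z^Tx$.

The proof is in the Appendix.

We will rescale as follows. Suppose an instance satisfies Assumptions 1 and 2 with constants $\ell$ and $\delta$. For $\gamma>0$, replace $f_i(x)$ by $(L\lambda^2/\ell)f_i(x/\lambda)$, where $\lambda=2\epsilon\ell/(L\gamma)$. A gradient norm of at least $\gamma$ becomes at least $2\epsilon$. The new instance satisfies the assumptions with $L$ and $\Delta_0$, provided that
$$
4\ell\delta/\gamma^2\le T.\tag{9}
$$
In each construction, $H$ is at most $n^{\max\{0,1/p-1\}}T$, so (2) implies the dimension condition of Lemma 2.

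### B. Deterministic Triggers

The next theorem applies to any points computed from the joint state of the network. These may be local iterates, network averages or the output.

*Theorem 2:* Let $T\ge C$ and $d\ge(nT)^C\log R$. Consider a deterministic event-triggered protocol. For each slot $s$, let $x^{[s]}$ be any function of all the views after that slot. There is an instance satisfying Assumptions 1 and 2 with $p=\infty$ on which $\|\nabla f(x^{[s]})\|>\epsilon$ whenever fewer than $cnT$ broadcasts have occurred through slot $s$.

Links alternate between two teams, as in [8], [9]. Every member of a team sees a new direction, but only the other team can test whether that direction continues the chain. We arrange that the first members to speak hold useless directions. The argument combines the rectangle property of deterministic protocols [19] with a pigeonhole treatment of timing, in the spirit of [20].

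*Proof:* Let $q=\lceil\lfloor n/2\rfloor/2\rceil\ge n/6$. Team $t$ consists of the agents $i\equiv t\pmod2$.

*Stage* $t$ gives each member $i$ of team $t$ a codeword $v_{t,i}$. At most $q-1$ members receive individual *decoys*. The others, of whom there are at least $q$, share one codeword $u_t$. All decoys and all $u_t$ are distinct. We use (8) with
$$
F_i(Z^Tx)=6\sum_{t\equiv i\ (\mathrm{mod}\ 2)}h\big(\langle u_{t-1},x\rangle,\langle v_{t,i},x\rangle\big),
$$
where the sum runs over the stages present and $\langle u_0,x\rangle$ stands for $1$.

The terms of $F_i$ involve disjoint pairs of labels, so $\|\nabla^2F_i\|\le C$. With at most $H+1$ stages, $|F|\le CH$.

We construct stages $t=1,\dots,H$ and slots $s_t\le R$ so that the run on the instance with stages $1,\dots,t$ has two properties:

(a) either $s_t=R$, or at least $tq$ broadcasts occur through slot $s_t$;

(b) adding any stage $t+1$ changes no view through slot $s_t$.

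Both hold for $t=0$ with $s_0=0$.

To construct stage $t$, we maintain a set $\mathcal D$ of team members whose decoys are fixed, a set $\mathcal C$ of unused codewords, and a slot $s$. For $z\in\mathcal C$, let $\mathrm{run}(z)$ be the run in which all members of team $t$ outside $\mathcal D$ hold $z$. The invariant is that all these runs have the same transcript through slot $s$, and that either $s=R$ or this transcript has at least $(t-1)q+|\mathcal D|$ broadcasts.

Initially $\mathcal D=\emptyset$, $s=s_{t-1}$, and $\mathcal C$ contains all unused codewords. The invariant holds by (a) and (b) for $t-1$.

Let $\sigma(z)$ be the first slot after $s$ in which a member of team $t$ outside $\mathcal D$ broadcasts in $\mathrm{run}(z)$, with $\sigma(z)=R+1$ if there is none. Restrict $\mathcal C$ to the codewords that give the most frequent value $\sigma$.

The agents holding $z$ are now silent strictly between $s$ and $\sigma$. The costs of all other agents do not depend on $z$. By induction over the slots, the transcript before $\sigma$ and the queries of those other agents are the same for all $z\in\mathcal C$. There are two cases.

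*Case 1: $\sigma\le R$ and $|\mathcal D|<q-1$.* Let $i$ own slot $\sigma$. Remove any $z_0$ from $\mathcal C$, give it to $i$ as a decoy, and add $i$ to $\mathcal D$.

An agent's actions depend only on its own cost and the transcript. Agent $i$ with $z_0$, and each remaining member with any $z\in\mathcal C$, acts consistently with the common transcript before $\sigma$. Hence the new runs still produce that transcript. In slot $\sigma$, agent $i$ sends a message that does not depend on $z$. The invariant therefore holds with $s=\sigma$, and we repeat the step.

*Case 2: $\sigma=R+1$ or $|\mathcal D|=q-1$.* Set $s_t=\min\{\sigma,R\}$. Then (a) holds for every $z\in\mathcal C$. There have been at most $q$ steps, so
$$
|\mathcal C|\ge(N-G)(2R+2)^{-q}>100r^2R .
$$
Choose $u_t\in\mathcal C$ that is touched by none of the common queries of the other team through slot $s_t$. Stage $t+1$ changes only the costs of that team, and its terms vanish near every point that does not touch $u_t$. Thus (b) holds, and stage $t$ is complete.

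Finally, add a stage $H+1$ without decoys. By (b), the points $x^{[s]}$ with $s\le s_H$ do not depend on $u_{H+1}$. We choose an unused $u_{H+1}$ that none of them touches.

Let $x$ be one of these points. If $\|x\|\le r$, there is a least $t\le H+1$ with $\langle u_t,x\rangle\le1$. At least $n/6$ agents hold $u_t$, and $\psi(\langle u_{t-1},x\rangle)=1$, so the label of $u_t$ is active. Whether or not $\|x\|\le r$, Lemma 2 gives $\|\nabla f(x)\|\ge1/4$.

By (a), any slot through which fewer than $qH$ broadcasts have occurred is at most $s_H$. Condition (9) holds with $H=\lfloor cT\rfloor$, which completes the proof. ■

*Remark 1:* On any connected graph, gradient descent along a spanning tree uses at most $2n$ broadcasts per iteration. Hence, for $p\ge1$ and under the conditions of Theorem 2, the deterministic complexity is $\Theta(nT)$ on every connected graph. The lower bound covers the algorithm of [1] for all values of its parameters. It is a worst-case statement and does not exclude savings on particular data.

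### C. Randomized Triggers

We first show that silence does not help an agent find a codeword. For a set $\mathcal S$ of labels, let $P_{\mathcal S}$ set the coordinates outside $\mathcal S$ to zero. Call $\mathcal S$ *$i$-closed* if
$$
F_i(y)=F_i(P_{\mathcal S}y)\quad\text{whenever } |y_j|\le1/4\text{ for all }j\notin\mathcal S .
$$
Let $f_i^{\mathcal S}$ be (8) with $F_i\circ P_{\mathcal S}$ in place of $F_i$. It depends only on the codewords with labels in $\mathcal S$. If $\mathcal S$ is $i$-closed, it agrees with $f_i$ near every point that touches no $z_j$ with $j\notin\mathcal S$.

Suppose that, on a family of label sets containing $\emptyset$, we are given monotone self-maps $\mathrm{cl}_i$ such that $\mathrm{cl}_i(\mathcal S)$ contains $\mathcal S$ and is $i$-closed. For successive speakers $i_1,i_2,\dots$, define
$$
\mathcal P_0=\emptyset,\qquad\mathcal P_k=\mathrm{cl}_{i_k}(\mathcal P_{k-1}).
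$$
The *ideal run* is the execution in which, after $k$ broadcasts, the queries of agent $i$ are answered using $f_i^{\mathrm{cl}_i(\mathcal P_k)}$.

*Lemma 3:* Fix a template, a seed and an integer $0\le M\le nH$. Assign distinct codewords to the labels uniformly at random. With probability at least $0.99$, the following holds: if the true run has $k\le M$ broadcasts, then it coincides with the ideal run, and its output touches no $z_j$ with $j\notin\mathcal P_k$.

*Proof:* Fix a set $\Pi$ of at most $M$ slots. Modify the ideal run by forcing broadcasts to occur exactly in the slots of $\Pi$, using default actions wherever the protocol prescribes none. The sets $\mathcal P_k$ are then determined by $\Pi$.

By induction and monotonicity, after $k$ broadcasts the transcript depends only on the codewords with labels in $\mathcal P_k$. Likewise, the view of agent $i$ depends only on those with labels in $\mathrm{cl}_i(\mathcal P_k)$.

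Call a query of agent $i$ *bad* if it touches some $z_j$ with $j\notin\mathrm{cl}_i(\mathcal P_k)$. Call the output bad if it touches some $z_j$ with $j\notin\mathcal P_k$. Given the codewords on which such a point depends, each other $z_j$ is uniform over at least $N-G$ values. So the point is bad with probability at most $100r^2G/(N-G)$.

There are at most $(R+1)^M$ sets $\Pi$, and at most $R+1$ points for each. By the choice of $N$, with probability at least $0.99$ no point is bad for any $\Pi$.

On this event, let $\Pi$ be the set of broadcast slots of the true run. By induction over the slots, the forced run makes the same queries as the true run and receives the same answers. No action is then actually overridden, so both equal the ideal run. ■

We use Lemma 3 in the following way. Suppose that, on a random instance, a protocol succeeds with at most $M$ broadcasts only with probability at most $0.02$. If the protocol solves (1), it makes more than $M$ broadcasts with probability above $1/2$. Its cost is then at least $(M+1)/2$.

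*Theorem 3:* Let $T\ge C\sqrt n$ and $d\ge(nT)^C\log R$. Every randomized event-triggered protocol that solves (1) for $p=\infty$ has cost at least $c\sqrt nT$.

*Proof:* The labels are the pairs $(t,i)$ with $1\le t\le H$ and $1\le i\le n$; we call $t$ the stage. Put $a_0=1$ and
$$
a_t=\frac2n\sum_j\psi(y_{t,j}),\qquad\phi_n(s)=\sqrt n\,\phi(s/\sqrt n).
$$
Define
$$
F_i=-\sum_{t=1}^H\psi(a_{t-1})\,b_{t,i},\qquad b_{t,i}=2n+n\phi_n(y_{t,i})+\sum_j(\phi-\phi_n)(y_{t,j}).
$$
Their mean is $F=\sum_{t,j}h(a_{t-1},y_{t,j})$. It is nonincreasing in each coordinate, and $|F|\le4nH$.

The value, gradient and Hessian of $\psi(a_{t-1})$ have norms at most $1$, $C/\sqrt n$ and $C/n$. Those of $b_{t,i}$ have norms at most $Cn^{3/2}$, $Cn$ and $C\sqrt n$. Each stage occurs in at most two terms, so $\|\nabla^2F_i\|\le C\sqrt n$.

Call $t\le H+1$ *open* in $\mathcal S$ if $t=1$ or $\mathcal S$ contains more than $n/4$ labels of stage $t-1$. Let $\mathrm{cl}_i(\mathcal S)$ be the least superset of $\mathcal S$ that contains $(t,i)$ for every $t\le H$ open in it. This map is monotone.

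The set $\mathrm{cl}_i(\mathcal S)$ is $i$-closed. Indeed, suppose all coordinates outside it are at most $1/4$ in modulus. The terms of stages that are not open vanish, because $a_{t-1}\le1/2$. The other terms do not depend on these coordinates, because $\psi$ and $\phi-\phi_n$ vanish on $[-1/4,1/4]$.

One broadcast adds at most one label of each stage, and only to stages that are open after it. Hence at least $\lfloor n/4\rfloor$ further broadcasts are needed after $t$ opens before $t+1$ opens. If $k<H\lfloor n/4\rfloor$, then $\mathcal P_k$ contains at most $n/4$ labels of stage $H$.

Consider a point with $\|x\|\le r$ that touches no $z_j$ with a label outside such a $\mathcal P_k$. It has $a_H\le1/2$. At the least $t$ with $a_t<1$, we have $\psi(a_{t-1})=1$, and more than $n/2$ coordinates of stage $t$ are below $1$. Their labels are active.

By Lemmas 2 and 3, except with probability $0.01$, an output produced with fewer than $H\lfloor n/4\rfloor$ broadcasts has gradient norm at least $c\sqrt n$. Here $\ell=C\sqrt n$, $\delta=CnH$ and $\gamma=c\sqrt n$, so (9) holds with $H=\lfloor cT/\sqrt n\rfloor$. The claim follows. ■

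### D. Concentrated Innovations

In the last construction, the next direction is visible to a single agent. That agent can announce it at once, whereas a polled protocol has to search for the agent. The smooth cutoff is adapted from [21]. Random ownership of links is also used in finite-sum lower bounds such as [22].

*Theorem 4:* Let $p\le2$ and $T\ge C_p\sqrt n$, and suppose (2) holds. Every randomized protocol that solves (1) has cost at least $c_pn^{1/p-1}T$. If it is polled, its cost is at least $c_pn^{1/p}T$.

*Proof:* The labels are $1,\dots,H$, and $y_0=1$. Let
$$
F=\sum_{t=1}^Hh(y_{t-1},y_t),\qquad\Theta_t=1-\psi\Big(\sum_{j\ge t}\psi(2y_j)\Big),\qquad Q_t=\Theta_t\,h(y_{t-1},y_t).
$$
Given owners $o_1,\dots,o_H\in\{1,\dots,n\}$, set
$$
F_i=n\sum_{t:\,o_t=i}Q_t+n\mathbf 1_{\{i=1\}}\Big(F-\sum_tQ_t\Big),\qquad w_i=n\mathbf 1_{\{i=1\}} .
$$
The mean of the $F_i$ is $F$.

*Smoothness.* Since $\psi\ge0$ has a bounded second derivative, $(\psi')^2\le C\psi$. The derivatives of $\Theta_t$ vanish unless $\sum_{j\ge t}\psi(2y_j)\le1$, and in that case $\sum_{j\ge t}\psi'(2y_j)^2\le C$. Hence the gradients and Hessians of $\Theta_t$ and $Q_t$ are bounded by $C$.

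Moreover, $Q_t$ and its derivatives vanish outside
$$
\{y:\ y_{t-1}>1/2,\ y_j<1/2\text{ for all }j\ge t\},
$$
and these sets are disjoint. So each $f_i$ is $Cn$-smooth, and at any point at most one agent other than agent $1$ has a nonzero gradient. At most three terms in Assumption 1 are therefore nonzero, and it holds with $\ell=Cn(3/n)^{1/p}$.

With $\delta=CH$ and $\gamma=1/4$, condition (9) allows $H=\lfloor c_pn^{1/p-1}T\rfloor\ge40$.

*Closed sets.* The prefix $\{1,\dots,k\}$ is $i$-closed if $k=H$ or $o_{k+1}\ne i$. Indeed, let $|y_j|\le1/4$ for all $j>k$. Then no $\Theta_t$ depends on these coordinates, and the links beyond $k+1$ vanish. Since $\Theta_{k+1}=1$, link $k+1$ appears only in the cost of its owner.

Let $\mathrm{cl}_i$ extend a prefix for as long as the next label is owned by $i$. A point with $\|x\|\le r$ that does not touch $z_H$ has an active label, namely the least $t$ with $y_t\le1$. By Lemmas 2 and 3, except with probability $0.01$, success within $M\le nH$ broadcasts requires the prefix $\mathcal P_k$ of the ideal run to reach $H$ for some $k\le M$.

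*Arbitrary protocols.* Let the owners alternate between two agents. Each broadcast extends the prefix by at most one, so we may take $M=H-1$. This proves the first claim.

*Polled protocols.* Let the owners be independent and uniform, and condition on the seed and the codewords. When agent $i$ speaks and the prefix has length $k$, we test $o_{k+1}=i$, $o_{k+2}=i,\dots$, until a test fails or $H$ is reached. Each broadcast causes at most one failed test.

In the ideal run, all truncated functions that the speaker has queried are determined by the outcomes of the tests made so far, including the present ones. Hence these outcomes determine the transcript. Since the protocol is polled, they also determine the next speaker. The tests thus form an adaptive search for $o_1,o_2,\dots$ in turn, which we continue arbitrarily if the protocol stops.

Given $o_1,\dots,o_{t-1}$, the first $\lfloor n/2\rfloor$ guesses for $o_t$ all fail with probability at least $1/2$. By comparison with a binomial variable and Hoeffding's inequality, this happens for at least $H/4$ values of $t$ with probability at least $1-e^{-H/8}>0.99$. In that case, reaching $H$ takes at least $nH/12$ broadcasts. Taking $M=\lceil nH/12\rceil-1$ proves the second claim. ■

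### E. The Optimal Number of Broadcasts

*Theorem 5:* Let $p\in(0,\infty]$, $n\ge4$ and $T\ge C_p\sqrt n$. For each of the four classes of protocols, let $E$ be its entry in Table I.

i) In every dimension, some protocol of the class solves (1) within $Cn\Lambda\Delta_0/\epsilon^2$ slots at cost at most $C_pE$, with two qualifications. The randomized polled protocol for $p>1$ uses up to $CnE$ slots. For deterministic triggers at $p=1/2$ and randomized triggers at $p=2/3$, the cost bound is $CE\log^2n$.

ii) Under (2), every protocol of the class that solves (1) has cost at least $c_pE$.

*Proof:* i) Gradient descent is deterministic and polled, and costs
$$
O(n\Lambda\Delta_0/\epsilon^2)=O\big(n^{\max\{1,1/p\}}T\big).
$$
This also gives the randomized polled entry for $p\le1$ and the deterministic triggered entry for $p\ge1$.

The other triggered entries follow from Theorem 1, applied with $\min\{p,1\}$. Indeed, $n^{1/p-1}n^{\max\{0,1-\beta\}}$ equals $n^{\max\{1,1/p-1\}}$ in the deterministic version and $n^{\max\{1/2,1/p-1\}}$ in the randomized one. The additive term $n$ is absorbed because $T\ge\sqrt n$. The randomized polled entry for $p>1$ is proved in the Appendix.

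ii) The instances of Theorems 2 and 3 satisfy Assumption 1 for every $p$. They give the terms $nT$ and $\sqrt nT$. Theorem 4 gives the remaining terms, which matter only for $p\le2$. ■

## VI. Conclusions

We determined the worst-case number of broadcasts in high-dimensional smooth nonconvex optimization on a complete network, with and without local triggers and randomization. Under the standard Lipschitz-gradient assumption, deterministic triggering cannot improve the order of this number on any connected graph. When gradient changes may be concentrated on a few varying agents, progress-based thresholds on several time scales save a factor of up to $n$ over every polled protocol. No other trigger improves on them, apart from constants and a possible $\log^2n$ at the two critical exponents. It remains open whether these logarithms are necessary, and how much of the saving survives on sparse graphs.

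## Appendix

### A. Proof of Lemma 2

Let $\kappa=1/(200r^2)$, and draw $N$ independent uniform vectors from $\{\pm d^{-1/2}\}^d$. By Hoeffding's inequality, some pair has inner product above $\kappa$ in modulus with probability at most $N^2e^{-d\kappa^2/2}$. This is below one, because $\ln N\le CnH\log R$ and $\kappa^{-2}\le Cn^8H^4$. Fix a realization with no such pair.

The Gram matrix of any $m$ codewords is within $m\kappa$ of the identity in norm. If a point touches $m\le100r^2$ given codewords, then $m/16\le\frac32(2r)^2$, so $m\le96r^2$. The interval $(96r^2,100r^2]$ contains an integer. Hence no point touches more than $100r^2$ codewords.

i) We have $\|Z^TZ-I\|\le G\kappa\le1/200$, $\|\nabla\chi\|\le C/r$ and $\|\nabla^2\chi\|\le C/r^2$. The product rule gives the Hessian bound. Since $0\le\chi\le1$, we have $f\ge-\sup|F|$, which gives the bound on the gap.

ii) If $\|x\|>r$, then
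$$
\|\nabla f(x)\|\ge r/2-2G-CG/r\ge G
$$
for large $C_2$. If $\|x\|\le r$ and $y=Z^Tx$, then
$$
Z^T\nabla f(x)=\nabla F(y)+\tfrac12y+(Z^TZ-I)\nabla F(y).
$$
The last term has norm at most $G^2\kappa\le1/200$. For each active label, $\partial_jF(y)+y_j/2\le-1/2$. Therefore $\|Z\|\,\|\nabla f(x)\|\ge\sqrt m/2-1/200$, and the claim follows. ■

### B. A Polled Protocol for $p>1$

It suffices to treat $1<p\le2$, since Assumption 1 for larger $p$ implies it for $p=2$. We use the normalized recursion of [11] with a $p$-th moment estimate.

Let $x^{(t+1)}=x^{(t)}-\rho\,g^{(t)}/\|g^{(t)}\|$, with a fixed unit direction if $g^{(t)}=0$. At multiples of $n$, all agents broadcast and $g^{(t)}=\nabla f(x^{(t)})$. At other times, one uniformly chosen agent $i$ broadcasts its gradient change, and
$$
g^{(t)}=g^{(t-1)}+\nabla f_i(x^{(t)})-\nabla f_i(x^{(t-1)}).
$$
Between full broadcasts, $e^{(t)}=g^{(t)}-\nabla f(x^{(t)})$ has conditionally centered increments $\zeta$ with $\mathbb E\|\zeta\|^p\le(2L\rho)^p$.

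The parallelogram law and the concavity of $s\mapsto s^{p/2}$ give
$$
\|e+\zeta\|^p+\|e-\zeta\|^p\le2\|e\|^p+2\|\zeta\|^p .
$$
Conditionally on the past, Jensen's inequality gives $\mathbb E\|e-\zeta\|^p\ge\|e\|^p$. Each step therefore increases $\mathbb E\|e\|^p$ by at most $2(2L\rho)^p$, and so $\mathbb E\|e^{(t)}\|\le4n^{1/p}L\rho$.

By smoothness,
$$
f(x^{(t+1)})\le f(x^{(t)})-\rho\|\nabla f(x^{(t)})\|+2\rho\|e^{(t)}\|+L\rho^2/2 .
$$
Summing gives
$$
\frac1K\sum_{t<K}\mathbb E\|\nabla f(x^{(t)})\|\le\frac{\Delta_0}{\rho K}+9n^{1/p}L\rho .
$$
Take $\rho=\epsilon/(54n^{1/p}L)$ and $K=\lceil6\Delta_0/(\rho\epsilon)\rceil$. The right side is then at most $\epsilon/3$, so a uniformly chosen iterate is $\epsilon$-stationary with probability at least $2/3$. The protocol uses $nK$ slots and at most $n+2K=O(n+n^{1/p}T)$ broadcasts. ■
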